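\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\1}{\mathbf 1}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\fl}[1]{|#1|_\flat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{HappyMap without an Oracle:\\ Multicalibration and Agnostic Learning for\\ Polynomial Thresholds in Subexponential Time}
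\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration algorithms, including the HappyMap algorithm of Deng, Dwork and Zhang, assume a weak agnostic learner for their class of auditors. We construct such a learner for polynomial threshold auditors of every constant degree, with polynomially bounded weights, under an arbitrary distribution on $n$ features. For constant accuracy it runs in time $\exp(O(n^{1-\gamma}))$, with $\gamma>0$. To our knowledge, no such bound was known even for degree two.

As a result, these threshold functions and their constant-size Boolean combinations are agnostically learnable in subexponential time, with no distributional assumption. In the same time we obtain multicalibration, group-conditional prediction intervals, and coverage under unknown polynomial exponential tilts.

The proof rests on a structure theorem. Every distribution is a mixture of pieces of sublinear relative entropy, on most of which the given auditor is close to a polynomial of \emph{constant} degree. Such pieces can be sampled with subexponential overhead, without knowing the auditor.
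\end{abstract}

\section{Introduction}

A predictor that is unbiased over a population can be badly biased on parts of it. H\'ebert-Johnson, Kim, Reingold and Rothblum~\cite{HKRR} introduced \emph{multicalibration} to exclude such bias on all groups in a rich class. Kearns, Neel, Roth and Wu~\cite{KNRW} developed the parallel idea for classifiers. Kim \emph{et al.}~\cite{Kim} showed that when the class contains likelihood ratios, the guarantee transfers to unseen target populations. Deng, Dwork and Zhang~\cite{DDZ} brought these uses, and prediction intervals, under one definition.

\begin{definition}[$s$-Happy multicalibration \cite{DDZ}]
For a mapping $s$ and a class $\cC$ of auditors, a predictor $f$ is $(\cC,\alpha)$-$s$-happily multicalibrated if $|\E[c(f(x),x)\,s(f(x),y)]|\le\alpha$ for every $c\in\cC$.
\end{definition}

Their algorithm, HappyMap, repeatedly corrects $f$ along a violated auditor. Finding that auditor is left to a weak agnostic learner, and their paper ends by asking how the cost of this learner trades off against the power of $\cC$. The statistical cost of multicalibration is now well understood~\cite{CLNR,NR,Oko}. Its computational cost is not.

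We study the auditors
\[
\cC_{t,C}=\{x\mapsto\varphi(p(x))\},\qquad x\in\cX=[-1,1]^n,
\]
where $p$ is any polynomial of degree at most $t$ with coefficients in $[-n^C,n^C]$, and $\varphi:\R\to[-1,1]$ is any nondecreasing $1$-Lipschitz function. On $\{\pm1\}^n$ this class contains all degree-$t$ threshold functions with polynomially bounded integer weights. It also contains logistic models with $t$-way interactions. For $t=2$ it contains clipped Gaussian likelihood ratios.

Under standard hardness assumptions, polynomial time is impossible already for halfspaces~\cite{Dan}. Regression on a fixed set of features~\cite{KKMS} needs exponentially many features already for majorities~\cite{KS}. There has been recent progress on disjunctions and on functions of halfspaces~\cite{DKR,CPS,APS,Comp}. But a degree-$t$ threshold is a halfspace in $N=\Theta(n^t)$ dimensions. For $t\ge2$, even a halfspace learner with running time $2^{\sqrt N}$ would not beat the trivial bound $2^{O(n)}$ on the cube. Our main result does, for every $t$.

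\begin{theorem}[Weak learner]\label{thm:weak}
For every $t\ge1$ and $\alpha\in(0,1)$ there is $\gamma_0>0$ such that the following holds for every $C$ and all large $n$. There is an algorithm that runs in time $\exp(O(n^{1-\gamma_0}))$, given samples from any distribution of $(x,r)\in\cX\times[-1,1]$. If some $c\in\cC_{t,C}$ has $\E[c(x)r]\ge\alpha$, then with probability at least $1-e^{-n}$ it returns a polynomial-size circuit $g:\cX\to[-1,1]$ with
\[
\E[g(x)r]\ge\exp(-n^{1-\gamma_0}).
\]
\end{theorem}

\noindent\textbf{Summary of Contributions.}
\begin{enumerate}
\item We prove a localization theorem for polynomials under arbitrary distributions. It yields Theorem~\ref{thm:weak} and a subexponential-time HappyMap that needs no oracle (Section~\ref{sec:main}).
\item We obtain distribution-free agnostic learning to error $\mathrm{OPT}+\alpha$, and group-conditional coverage, for sets defined by constantly many polynomial inequalities of constant degree and polynomial weight (Section~\ref{sec:fair}).
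\item We obtain one prediction interval that is valid under all bounded polynomial exponential tilts of the covariates, without target data (Section~\ref{sec:shift}).
\end{enumerate}

\noindent\textbf{A High-Level Perspective.}
Polynomial thresholds are easy to learn under a Gaussian distribution. We show that after conditioning on $n^{1-\Omega(1)}$ bits about $x$, any distribution looks Gaussian to a given polynomial $p$, or else makes $p$ nearly constant. Three operations achieve this.

\emph{Splitting} enforces a Poincar\'e-type inequality, which bounds cumulant tensors of any fixed order. \emph{Probing} deals with the non-Gaussian constituents of $p$. Each correlates with a contraction of a cumulant tensor, which can be computed from very noisy guesses and then conditioned on. Afterwards, either $p$ behaves like a polynomial in Gaussians, or its variance is tiny compared with its coefficients. In the latter case \emph{recoding} adds variables in which $p$ has a simpler expression. This can happen only a constant number of times.

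\section{Preliminaries}

\subsection{Notation}

We count operations on real numbers, with Gaussian sampling and singular value decomposition as polynomial-time primitives. Circuits use real constants, arithmetic and comparisons. Hidden constants never depend on $n$ or on the distribution, and $\tO$ also hides powers of $\log n$. We write $\clip$ for projection onto $[-1,1]$, $\sd$ for standard deviation, and $G$ for a standard Gaussian vector.

For a tensor $T$, $|T|$ is its Frobenius norm. A \emph{flattening} views $T$ as a matrix by dividing its indices, or \emph{legs}, into two nonempty sets. Let $\fl T$ be the largest operator norm of a flattening, with $\fl T=0$ for vectors.

\subsection{Appell Polynomials and Gaussian Facts}

Let $V$ be a random vector with covariance $\Sigma$. Its cumulant tensors $\kappa_j$ and Appell tensors $\wick{v^{\otimes j}}$ are defined by the formal series
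\[
K(\xi)=\log\E e^{\xi\cdot V}=\sum_j\frac{\ip{\kappa_j}{\xi^{\otimes j}}}{j!},\qquad
e^{\xi\cdot v-K(\xi)}=\sum_j\frac{\ip{\wick{v^{\otimes j}}}{\xi^{\otimes j}}}{j!}.
\]
For $V=G$ the Appell tensors are the Hermite tensors $H_j$. For $T$ of order $j$ put $q_T(v)=\ip T{\wick{v^{\otimes j}}}$. Its leading term is $\ip T{v^{\otimes j}}$, and it has mean zero if $j\ge1$. Every polynomial expands as $f=\sum_j q_{\hat f_j}$, where $\hat f_j=\E[\nabla^jf(V)]/j!$. Expanding $\exp(K(\xi+\xi')-K(\xi)-K(\xi'))$ gives the classical formula~\cite{GS}
\begin{equation}\label{eq:diagram}
\E[q_Sq_T]=\sum_\pi\Big\langle\bigotimes_{B\in\pi}\kappa_{|B|},\,S\otimes T\Big\rangle .
\end{equation}
Here $\pi$ ranges over the partitions of all legs in which each block contains a leg of $S$ and a leg of $T$. For scalar- or tensor-valued polynomials we use the Sobolev norm
\[
\|f\|^2=\sum_{j\ge0}N_j(f)^2,\qquad N_j(f)^2=\E|\nabla^jf(V)|^2 .
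\]
Each $N_j(f)^2$ is linear in the law of $V$.

We use two standard facts about Gaussian polynomials $h$ of bounded degree $D$. Their $L^1$, $L^2$ and $L^4$ norms are equivalent, by hypercontractivity. They also satisfy $\Prob(|h(G)-\theta|\le\omega\sd(h))=O(\omega^{1/D})$ for all $\theta$, if $h$ is nonconstant~\cite{CW}. Finally, we use the following theorem of Slot, Tiegel and Wiedmer, which builds on work of Kane~\cite{Kane11}.

\begin{fact}[\cite{STW}]\label{fact:fool}
For all $D$ and $\beta>0$ there is $J_0$, independent of the dimension, with the following property. If $W$ and $G$ have the same moments up to order $J_0$, then $|\Prob(h(W)\ge0)-\Prob(h(G)\ge0)|\le\beta$ for every polynomial $h$ of degree at most $D$.
\end{fact}

\section{Auditing by Localization}\label{sec:main}

Fix $t$ and an accuracy $\varepsilon$. We choose, in this order, a large integer $J_1$, a larger integer $J$, and a small $\gamma\in(0,1/10]$. All three depend only on $t$ and $\varepsilon$. Put
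\[
L=n^\gamma,\qquad k=n/L.
\]
The algorithm maintains a distribution $\nu$ on $\cX$ and a vector $V=V(x)$ of polynomials. The dimension of $V$ and $\sup_\cX|V|$ remain polynomial in $n$. Cumulants, Appell polynomials and norms refer to the law of $V$ under the current $\nu$.

\begin{definition}[Regularity]
The vector $V$ is \emph{regular} if every polynomial $f$ of degree at most $J$ satisfies
\begin{equation}\label{eq:reg}
\Var f(V)\le\sum_{j\ge1}N_j(f)^2/j!.
\end{equation}
\end{definition}

Both sides are quadratic forms in $f$, so linear algebra finds a violation whenever one exists.

\medskip
\noindent\textbf{The Algorithm.} The constants $C_0,C_1$ and the finite schedule $d_1,\dots,d_R$ below are fixed in the analysis. They depend only on $t,\varepsilon,C$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Localize.} \emph{Input:} a finitely supported distribution $\mu$ on $\cX$.

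Set $\nu=\mu$ and $V=x/\sqrt L$. Repeat the following \emph{stage} at most $n$ times.
\begin{enumerate}
\item \emph{Split.} While some $f$ violates~\eqref{eq:reg}, put $b=n^{-C_0}(f-\E f)/\sd(f)$ and replace $\nu$ by $(1\pm b)\nu$, with a uniformly random sign. Halt if this takes more than $n^{C_1}$ steps.
\item Choose uniformly among the following $O(1)$ actions.
\begin{itemize}
\item \emph{Probe$(d,a,a')$}, for positive integers with $d\le t$ and $a+a'\le J_1$. Draw tensors $Z,Z'$ of orders $a,a'$ with independent $N(0,n^{-2/3})$ entries. Put $z=\kappa_{d+a+a'}(\cdot,Z,Z')$. Draw a value of $\lfloor n\,q_z(V)\rfloor$ from its law under $\nu$, and condition $\nu$ on that value.
\item \emph{Recode.} Extend $V$ as in Lemma~\ref{lem:recode}, using the next $d$ in the schedule. Halt if none is left.
\item \emph{Halt.}
\end{itemize}
\end{enumerate}
\emph{Output:} $\nu$ and $V$.
\end{minipage}}
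\end{center}

\noindent\textbf{Analysis.} Algorithm~1 knows nothing about the auditor. We compare it with a \emph{steered} run, in which a guide who knows the auditor chooses the actions and shifts the means of $Z$ and $Z'$ by unit tensors.

\begin{theorem}[Localization]\label{thm:local}
There are $D$ and $\Lambda$, depending only on $t$ and $\varepsilon$, with the following property. For every $\mu$ and $c\in\cC_{t,C}$ there is a steered run whose relative entropy with respect to the unsteered run is $O(n^{4/5})$. Its output satisfies $\E[\nu]=\mu$. With probability $1-o(1)$, we have $\KL(\nu\|\mu)=\tO(n^{1-\gamma})$, and some polynomial $\psi$ of degree at most $D$ satisfies
\begin{equation}\label{eq:approx}
\E_\nu|c-\psi(V)|\le\varepsilon,\qquad \E_\nu\psi(V)^2\le\Lambda .
\end{equation}
\end{theorem}

The proof uses one lemma for each operation. All three are proved in Appendix~\ref{app:proofs}. Let $I(\nu)$ be the mutual information between $x\sim\nu$ and $V(x)+G$. It is concave in $\nu$ and at most $\frac12\tr\Sigma$.

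\begin{lemma}[Splitting]\label{lem:split}
For large enough $C_0$, every split has $|b|\le1$ on $\cX$. In expectation, a split raises $\KL(\nu\|\mu)$ by at most $n^{-2C_0}$ and lowers $I(\nu)$ by at least $n^{-2C_0}/4$.
\end{lemma}

Every coordinate of $V$ has a \emph{level} in $\{1,\dots,t\}$. The initial coordinates have level $t$. Let $n_j$ count the coordinates of level at least $j$. A polynomial is \emph{admissible} if, for each $j$, its monomials of degree $j$ use only coordinates of level at least $j$. Define integers by
\[
u_{t+1}=0,\qquad e_t=1,\qquad u_j=u_{j+1}+j(e_j+2)+1,\qquad e_{j-1}=2u_j+1.
\]

\begin{lemma}[Recoding]\label{lem:recode}
Let $V$ be regular, with $\tr\Sigma=\tO(k)$, $n_j=O(kL^{e_j})$ for all $j$, and $\sup|V|\le n^i$, where $i\ge1$. Given $d\le t$, one can compute from $(\nu,V)$ an extension $V'$ that satisfies the first two bounds, has $\sup|V'|\le n^{i+1}$, and has the following property.

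Let $P$ be admissible, and let $a_1,\dots,a_t$ be integers with $N_j(P)=\tO(L^{a_j})$. Put $\bar a=\max_ja_j$. Suppose that $d$ maximizes $a_j-u_j$ and that $\sd(P)\le L^{\bar a-u_1}$. Then there is an admissible $P'$ with $P'(V')=P(V)$ on $\cX$ and
\[
N_j(P')=N_j(P)\ \ (j>d),\qquad N_d(P')=\tO(L^{a_d-1}),\qquad N_j(P')\le L^{\bar a+A_i}\ \ (1\le j<d).
\]
The positive integer $A_i$ depends only on $i,t,\gamma$.
\end{lemma}

\begin{lemma}[Probing]\label{lem:probe}
Let $V$ be regular with $\tr\Sigma=\tO(k)$. Let $f_0$ have degree at most $t$ and $\|f_0\|\le1$. One can steer at most $n^{1/10}$ probes, each followed by splitting and each revealing $O(\log n)$ bits in expectation, so that with probability $1-o(1)$ the final $\nu$ has the following property. If $\sd_\nu(f_0)\ge L^{-u_1-1}$, then \eqref{eq:approx} can be achieved for $c=\varphi(f_0)$, for every continuous nondecreasing $\varphi:\R\to[-1,1]$.
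\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $c=\varphi(p)$. The guide maintains an admissible $P$ with $P(V(x))=p(x)$.

\emph{The schedule.} Initially $N_j(P)\le L^{a_j}$ for nonnegative integers $a_j$ that depend only on $t,C,\gamma$. While $\bar a\ge0$, perform the following step, for $i=1,2,\dots$. Let $d_i$ maximize $a_j-u_j$. Replace each $a_j$ with $j<d_i$ by $\bar a+A_i$, and decrease $a_{d_i}$ by one. The decreased entry was at least $\bar a-u_1\ge-u_1$, so all entries stay bounded below. The vector $(a_t,\dots,a_1)$ decreases lexicographically. Hence the process ends after a number $R$ of steps that depends only on $t,\varepsilon,C$.

Now choose $C_0$ for the bound $\sup|V|\le n^{R+1}$. By Lemma~\ref{lem:split}, the expected number of splits in a stage is polynomial in $n$. Choose $C_1$ so that a stage exceeds its limit with probability at most $n^{-2}$.

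\emph{Steering.} The recodings divide the run into at most $R+1$ \emph{rounds}. At the start of each round we maintain
\begin{equation}\label{eq:inv}
\tr\Sigma=\tO(k),\qquad N_j(P)=\tO(L^{a_j}),\qquad n_j=O(kL^{e_j}).
\end{equation}
Splitting and conditioning make $\nu$ a martingale. So within a round, each $N_j(P)^2$ is a martingale and $\tr\Sigma$ is a supermartingale. By the maximal inequality, with probability $1-o(1)$ none of them grows by more than a factor $\log n$ in any round. The guide halts if one does, or if Lemma~\ref{lem:probe} fails.

A round begins by splitting until $V$ is regular. If $\bar a<0$, then $\sd(P)=o(1)$ by~\eqref{eq:reg}. Since $\varphi$ is $1$-Lipschitz, a constant $\psi$ satisfies~\eqref{eq:approx}, and the guide halts. Otherwise the guide applies Lemma~\ref{lem:probe} to $f_0=(P-\E P)/L^{\bar a+1}$, which has $\|f_0\|\le1$ for large $n$. If $\sd(P)>L^{\bar a-u_1}$ afterwards, then \eqref{eq:approx} holds and the guide halts. If not, the guide recodes. Lemma~\ref{lem:recode} then restores~\eqref{eq:inv} for the next vector in the schedule.

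\emph{Costs.} The run has bounded length, so $\E[\nu]=\mu$. By Lemma~\ref{lem:split}, splits do not increase $\KL(\nu\|\mu)+4I(\nu)$ in expectation. A probe increases it by $O(\log n)$ in expectation, and a recoding by $\tO(k)$. Thus $\E\KL(\nu\|\mu)=\tO(k)$, and Markov's inequality gives the bound on the output. There are $O(n^{1/10})$ stages. In each, choosing the action costs $O(1)$ in relative entropy, and shifting the two means costs $n^{2/3}$. The total is $O(n^{4/5})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $\varepsilon=\alpha/8$, $\gamma_0=\gamma/3$ and $k'=n^{1-\gamma/2}$. Let $\mu$ be the empirical distribution of $\lceil\exp(3n^{1-\gamma_0})\rceil$ pairs $(x,r)$. Run Algorithm~1, which reweights the pairs by a function of $x$. Let $\psi^*$ be the least-squares fit of $r$ under $\nu$ among polynomials in $V$ of degree at most $D$. Form
\[
g(x)=\min\Big\{1,\ e^{-k'}\frac{d\nu}{d\mu}(x)\Big\}\cdot\clip\psi^*(V(x)).
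\]
Repeat this $\exp(O(n^{4/5}))$ times, and return the $g$ that maximizes $\E_\mu[gr]$.

The density is a product of polynomially many factors $1\pm b$ and scaled indicators of polynomial inequalities. So $g$ is defined on all of $\cX$ by a polynomial-size circuit. Such circuits have polynomial pseudo-dimension~\cite{GJ}. Hence, except with probability $e^{-n}/2$, all their empirical correlations are accurate to within $\exp(-n^{1-\gamma_0})$, and $\E_\mu[cr]\ge\alpha/2$.

In the steered run $\E[\nu]=\mu$, so $\E_\nu[cr]\ge\alpha/4$ with probability at least $\alpha/4$. With probability at least $\alpha/8$, the conclusions of Theorem~\ref{thm:local} hold as well. By the data processing inequality, this joint event has probability $\exp(-O(n^{4/5}))$ in an unsteered run. It therefore occurs in some repetition, except with probability $e^{-n}/2$.

On this event $\E_\nu[\psi r]\ge\alpha/8$, so $\E_\nu[\psi^*r]=\E_\nu[\psi^{*2}]\ge\alpha^2/(64\Lambda)$. Since $|u-\clip u|\le u^2/4$, clipping retains three quarters of this correlation. The set where $d\nu/d\mu>e^{k'}$ has $\nu$-mass at most $(\KL(\nu\|\mu)+1)/k'=o(1)$. Thus $\E_\mu[gr]=\Omega(e^{-k'})\ge2\exp(-n^{1-\gamma_0})$.
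\end{proof}

HappyMap can use this learner directly. Following~\cite{DDZ}, let predictions lie in a closed interval $\mathcal O$. Call $s$ \emph{happy} if there are a potential $\cL$ and a number $\kappa_\cL>0$ such that $\cL(\Pi_{\mathcal O}v,y)\le\cL(v,y)$ and, for all predictors $f,f'$,
\[
\E\cL(f',y)\le\E\cL(f,y)+\E[(f'-f)s(f,y)]+\kappa_\cL\E(f'-f)^2 .
\]
Let $\Delta$ bound the gap between the initial value of $\E\cL$ and its infimum.

\begin{theorem}[HappyMap without an oracle]\label{thm:happy}
Fix $t,C,\alpha$ and a finite family $\cI$ of intervals. Let $s$ be happy, with $|s|\le1$ and $\kappa_\cL\Delta\le\mathrm{poly}(n)$. In time $\exp(O(n^{1-\gamma_0}))$ and with probability $1-o(1)$, one can learn from samples a predictor $f$ with
\[
\big|\E[c(x)\1\{f(x)\in I\}\,s(f(x),y)]\big|\le\alpha\qquad\text{for all }c\in\cC_{t,C},\ I\in\cI.
\]
\end{theorem}

\begin{proof}
Put $\alpha'=\exp(-n^{1-\gamma_0})$. In each iteration, apply Theorem~\ref{thm:weak} with fresh samples to $r=\pm\1\{f\in I\}s(f,y)$, for each $I$ and each sign. Estimate the correlation of each returned $g$ to within $\alpha'/4$. If no estimate reaches $3\alpha'/4$, then $f$ has the required property. Otherwise some $g$ has correlation at least $\alpha'/2$, and we take the HappyMap step
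\[
f\leftarrow\Pi_{\mathcal O}\Big[f\mp\frac{\alpha'}{4\kappa_\cL}\,g\,\1\{f\in I\}\Big].
\]
This lowers $\E\cL$ by at least $\alpha'^2/(16\kappa_\cL)$. So there are at most $16\kappa_\cL\Delta/\alpha'^2$ updates. Each iteration fails with probability $O(e^{-n})$.
\end{proof}

\section{Application: Fairness in Classification and Prediction Intervals}\label{sec:fair}

Fix $m,t,C$. Let $\mathcal A$ consist of all subsets of $\{\pm1\}^n$ defined by a Boolean combination of $m$ inequalities $p_i(x)\ge0$. Each $p_i$ has degree at most $t$ and integer coefficients in $[-n^C,n^C]$.

The product $\prod_{i\in S}(2p_i+1)$ takes odd integer values, so clipping it gives $\prod_{i\in S}\sign(2p_i+1)$. Expand a bounded function of the $m$ signs in the Fourier basis. This writes it as a combination of members of $\cC_{mt,C'}$, for a constant $C'$, with total weight at most $2^{m/2}$. Hence Theorem~\ref{thm:happy}, run with a smaller constant tolerance, also covers the $0/1$ and $\pm1$ indicators of all sets in $\mathcal A$.

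\begin{corollary}[Agnostic learning]
For every constant $\alpha>0$ and every distribution on $\{\pm1\}^n\times\{\pm1\}$, one can learn in time $\exp(n^{1-\Omega(1)})$, with probability $1-o(1)$, a classifier with error at most $\mathrm{OPT}+\alpha$. Here $\mathrm{OPT}$ is the least error of the $\pm1$ indicator of a set in $\mathcal A$.
\end{corollary}

\begin{proof}
We use the calibrated multiaccuracy argument of~\cite{GHKRW}. Take $s=(f-y)/2$, $\cL=(f-y)^2/4$, $\mathcal O=[-1,1]$ and $\cI=\{[-1,0),[0,1]\}$. With a small enough constant tolerance, $f-y$ has absolute correlation at most $\alpha$ with $\sign f$ and with every $\pm1$ indicator $c$. Then
\[
\E[y\sign f]\ge\E|f|-\alpha\ge\E[cf]-\alpha\ge\E[cy]-2\alpha.\qedhere
\]
\end{proof}

\begin{corollary}[Group-conditional coverage]\label{cor:cover}
Let $y\in[0,1]$ have conditional density at most $K_p\le\mathrm{poly}(n)$ given $x\in\{\pm1\}^n$. Fix $\alpha,\delta\in(0,1)$ and a finite family $\cI$ of intervals. In time $\exp(n^{1-\Omega(1)})$ and with probability $1-o(1)$, one can learn $l$ such that
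\[
\big|\E\big[\1\{x\in A,\ l(x)\in I\}\,(\1\{y>l(x)\}-(1-\delta))\big]\big|\le\alpha\qquad\text{for all }A\in\mathcal A,\ I\in\cI.
\]
\end{corollary}

\begin{proof}
As in~\cite{DDZ,JNRR}, use $s(l,y)=\1\{y\le l\}-\delta$ and the pinball loss $\cL=(l-y)_+-\delta(l-y)$, with $\mathcal O=[0,1]$. The derivative of $\E[\cL\mid x]$ in $l$ is $\E[s\mid x]$, which is $K_p$-Lipschitz. So $s$ is happy with $\kappa_\cL=K_p/2$ and $\Delta\le1$.
\end{proof}

\section{Application: Target-independent Learning}\label{sec:shift}

Now let $x\in\cX$ have an arbitrary source distribution. A \emph{polynomial tilt} is a target with the same law of $y$ given $x$, whose likelihood ratio to the source is $w=e^{p(x)}$. Here $p$ has degree at most $t$ and coefficients in $[-n^C,n^C]$. These are the targets described by a logistic propensity model with $t$-way interactions.

\begin{corollary}
Assume the density bound of Corollary~\ref{cor:cover}, and fix $\alpha,\delta\in(0,1)$ and $B\ge1$. From source samples alone, in time $\exp(n^{1-\Omega(1)})$ and with probability $1-o(1)$, one can learn $l$ such that every polynomial tilt satisfies
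\[
|\Prob_{\rm ta}(y>l(x))-(1-\delta)|\le\alpha+\E_{\rm so}(w-B)_+ .
\]
\end{corollary}

\begin{proof}
We have $\min\{w,B\}=B\varphi(p-\log B)$, where $\varphi(u)=\min\{1,e^u\}$ is nondecreasing and $1$-Lipschitz. Apply Theorem~\ref{thm:happy} to $\cC_{t,C+1}$, with the mapping of Corollary~\ref{cor:cover}, $\cI=\{\R\}$ and tolerance $\alpha/B$. The coverage error is $|\E_{\rm so}[ws]|\le|\E_{\rm so}[\min\{w,B\}s]|+\E_{\rm so}(w-B)_+$.
\end{proof}

\section{Discussion and Conclusion}

Multicalibration against polynomial threshold auditors of constant degree can be achieved in subexponential time, with no oracle and no assumption on the distribution. The learner is improper: it returns a reweighted low-degree test, which is all that HappyMap needs.

The result does not give a practical algorithm. The exponent $\gamma_0$ is very small and depends on $t$ and $\alpha$, and the sample size is comparable to the running time. The proof also needs polynomially bounded weights, because it can afford only a constant number of recodings. We leave open whether arbitrary weights can be handled, whether $\gamma_0$ can be made independent of $\alpha$, and whether polynomially many samples suffice.

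\appendix

\section{Additional Literature Review}

Distribution-dependent conditioning gives agnostic learners for disjunctions in time $2^{\tO(n^{1/3})}$ at constant accuracy~\cite{DKR,CPS}. Alman, Patel and Servedio~\cite{APS} learn functions of constantly many halfspaces in time $2^{\tO(\sqrt n)}$ when the labels are noiseless. Our probes borrow their idea of guessing a Gaussian that is slightly correlated with the target. The closest agnostic result is~\cite{Comp}. It learns compositions of halfspaces in subexponential time, using expansions into phases and the discreteness of the cube. Our method is different, and also applies to real covariates.

Decomposing a measure into well-behaved pieces at small entropy cost is the theme of~\cite{Aus,Eld}. Lemma~\ref{lem:split} uses the Gaussian-channel view of~\cite{EM} to obtain an inequality for all low-degree polynomials. Under Gaussian inputs, Kane~\cite{Kane12} and De and Servedio~\cite{DS} decompose a polynomial by removing products until the remaining pieces are well behaved. Lemma~\ref{lem:probe} carries that idea to arbitrary distributions. Its integration by parts follows the pattern of Stein's method on Wiener chaos~\cite{NP}. The duality between moment matching and sandwiching polynomials is standard; see~\cite{GKK}.

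\section{Omitted Details for Section~\ref{sec:main}}\label{app:proofs}

Whenever we use regularity below, the degrees and tensor orders involved are bounded in terms of $t$ and $J_1$. We take $J$ large enough to cover all these uses.

\subsection{Proof of Lemma~\ref{lem:split}}

Let $f$ violate~\eqref{eq:reg}, and let $\mathcal E<\Var f$ be the right side of that inequality. Taylor expansion about a random point of $\nu$ gives $\sup_\cX|f-\E f|\le n^{O(1)}\sqrt{\mathcal E}$. So $|b|\le1$ for large $C_0$. Also $\E b=0$ and $\E b^2=n^{-2C_0}$.

Put $Y=V+G$ and $Q(y)=\E f(y+\mathrm iG')$, with $G'$ an independent standard Gaussian vector. Then
\[
Q(Y)=\sum_{j\ge0}\ip{\nabla^jf(V)}{H_j(G)}/j!.
\]
Hence $\E[Q(Y)\mid V]=f$ and $\Var Q(Y)=\Var f+\mathcal E\le2\Var f$. By Cauchy--Schwarz,
\[
\Var\E[f\mid Y]\ge\frac{(\Var f)^2}{\Var Q(Y)}\ge\frac12\Var f .
\]
Let $\sigma\in\{\pm1\}$ have conditional mean $b(x)$, and be independent of $Y$ given $x$. Then $\sigma$ is uniform, and the split is conditioning on $\sigma$. A sign with mean $u$ has relative entropy between $u^2/2$ and $u^2$ from a uniform sign. The expected rise in $\KL(\nu\|\mu)$ is therefore $I(\sigma;x)\le\E b^2$. The expected fall in $I(\nu)$ is
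\[
I(x;Y)-I(x;Y\mid\sigma)=I(\sigma;Y)\ge\tfrac12\Var\E[b\mid Y]\ge\tfrac14\E b^2. \tag*{$\square$}
\]

\subsection{Consequences of Regularity}

\begin{lemma}\label{lem:calc}
Let $V$ be regular. The following hold for scalar- or tensor-valued polynomials, with constants that depend only on degrees.
\begin{enumerate}
\item[(i)] $\|f\|\asymp\sum_j|\hat f_j|$.
\item[(ii)] If $B$ is bilinear and $|B(v,v')|\le\beta|v||v'|$, then $\|B(f,f')\|\lesssim\beta\|f\|\|f'\|$. In particular, $\|f\|_{L^m}\lesssim\|f\|$ for bounded $m$.
\item[(iii)] For $j\ge2$, $\fl{\kappa_j}\lesssim1$ and $|\kappa_j|^2\lesssim\tr\Sigma$.
\item[(iv)] For unit tensors $S,S'$ and any tensor $T$, all of positive order,
\[
|\E[q_Tq_{S\otimes S'}]|\lesssim|\kappa(T,S,S')|+\fl T ,
\]
where $\kappa$ is the cumulant tensor of the total order.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Jensen's inequality gives $|\hat f_j|\le\|f\|$. Applying~\eqref{eq:reg} to each entry of $\nabla^jf$ gives $N_j^2\lesssim|\hat f_j|^2+\sum_{i>j}N_i^2$. Now induct downward on $j$.

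(ii) Let $\|f\|=1$ and $X=\|f\|_{L^4}$. By induction on the degree, the derivatives of $f$ of positive order have $L^4$ norm $O(1)$. Then \eqref{eq:reg} for $|f|^2$ gives $X^4\lesssim1+X^2$, so $X\lesssim1$. The claim follows from the product rule and Cauchy--Schwarz.

(iii) In~\eqref{eq:diagram} with unit $S,T$, the left side is $O(1)$ by (i). A term with several blocks is bounded by a product of flattening norms of lower cumulants. So induction bounds the one-block term $\kappa(S,T)$. For the second claim, the $i$th slice of $\kappa_j$ is the functional $S\mapsto\E[V_iq_S]$. By (i), its squared norm is $O(\Var V_i)$.

(iv) Expand by~\eqref{eq:diagram}. The one-block term is $\kappa(T,S,S')$. In any other term, choose distinct blocks $B_1$ and $B_2$ that contain a leg of $S$ and a leg of $S'$ respectively. This is possible because every block meets $S\otimes S'$. Call a block \emph{early} if it contains a leg of $S$ and is not $B_2$. Call the others \emph{late}; each of them contains a leg of $S'$.

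Evaluate the term as follows. Start from $S$. Apply each early block as an operator from its $S$-legs to its other legs. Apply $T$ as an operator from its legs in early blocks to its legs in late blocks; both sets are nonempty. Apply each late block as an operator into its $S'$-legs. Finally pair with $S'$. Each operator acts as the identity on all remaining legs, so by (iii) the term is $O(\fl T)$.
\end{proof}

A standard Gaussian vector is regular, by the Gaussian Poincar\'e inequality. Appending independent standard Gaussians to a regular vector preserves regularity, by tensorization of variance.

\subsection{Proof of Lemma~\ref{lem:recode}}

Let $X$ consist of the coordinates of level at least $d$, with covariance $\Sigma_X$. Put $\tau=L^{-e_d-2}$. Let $\Pi$ project onto the eigenspaces of $\Sigma_X$ with eigenvalue at least $\tau$. Let $\Omega$ invert $\Sigma_X$ on those spaces and vanish on the others.

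\emph{The new coordinates.} First append $\tilde X=L(\mathrm{Id}-\Pi)X$ at level $d$. This adds at most $L^2\tau n_d=O(k)$ to the trace.

Next consider each $j\le d$ and each partition $\pi$ in~\eqref{eq:diagram} for orders $d$ and $j$ that has $m<d$ blocks. Note that $m\le j$. View the cumulant of a block $B$ as an operator $K_B$. Its inputs are its legs on the order-$j$ side, restricted to coordinates of level at least $j$. Its outputs are its $a_B$ legs on the order-$d$ side, restricted to $X$.
\begin{itemize}
\item If $m=j$, every block has one input leg, so $K_B$ has rank at most $n_m$. Put $\tilde K_B=K_B$.
\item If $m<j$, obtain $\tilde K_B$ by deleting the singular values below $L^{-u_j}$. By Lemma~\ref{lem:calc}(iii), its rank is $\tO(kL^{2u_j})=O(kL^{e_m})$.
\end{itemize}
Let $E_B$ be the range of $\Omega^{\otimes a_B}\tilde K_B$. For each $v$ in an orthonormal basis of $E_B$, append the coordinate $\ip v{X^{\otimes a_B}}$ at level $m$. Scale all these coordinates by $n^{-O(it)}$, so that together they have norm at most $1$ on $\cX$. The bounds on the trace, on the $n_j$ and on $\sup|V'|$ follow.

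\emph{The new polynomial.} Put $T_j=\hat P_j$. By admissibility, $T_j$ is supported on coordinates of level at least $j$. The tensor $\E[P\,\wick{X^{\otimes d}}]$ has norm $O(\sd P)$ by Lemma~\ref{lem:calc}(i). Expand it using $P=\sum_jq_{T_j}$ and~\eqref{eq:diagram}. The terms with $j>d$ have norm $O(N_j(P))$. The perfect matchings with $j=d$ contribute $d!\,\Sigma_X^{\otimes d}T_d$. Every other term equals $(\bigotimes_BK_B)T_j$ for one of the pairs $(j,\pi)$ above, and replacing each $K_B$ by $\tilde K_B$ changes it by $O(L^{-u_j}N_j(P))$. Applying $\Omega^{\otimes d}$ gives
\[
\Pi^{\otimes d}T_d=\sum_{j,\pi}S_{j,\pi}+\mathrm{Err},\qquad S_{j,\pi}\in\bigotimes_{B\in\pi}E_B,
\]
where $|S_{j,\pi}|\lesssim\tau^{-d}N_j(P)$ and
\[
|\mathrm{Err}|\lesssim\tau^{-d}\Big(\sd P+\sum_{j>d}N_j(P)+\sum_{j\le d}L^{-u_j}N_j(P)\Big)=\tO(L^{a_d-1}).
\]
The last step uses $\tau^{-d}=L^{u_d-u_{d+1}-1}$, together with $a_j-u_j\le a_d-u_d$ and $\bar a-u_1\le a_d-u_d$.

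Obtain $P'$ from $P$ by subtracting $\ip{T_d}{X^{\otimes d}}$ and adding it back in three parts.
\begin{itemize}
\item Write each $\ip{S_{j,\pi}}{X^{\otimes d}}$ as a form of degree $m<d$ in the new coordinates of level $m$.
\item Keep $\ip{\mathrm{Err}}{X^{\otimes d}}$ as it is.
\item Telescope $\mathrm{Id}-\Pi^{\otimes d}$ into $d$ terms, each with one factor $\mathrm{Id}-\Pi$. This writes $\ip{(\mathrm{Id}-\Pi^{\otimes d})T_d}{X^{\otimes d}}$ as a degree-$d$ form in $(X,\tilde X)$ whose tensor has norm at most $d|T_d|/L$.
\end{itemize}
Then $P'$ is admissible, $P'(V')=P(V)$, and derivatives of order above $d$ are unchanged. By regularity, $\nabla^dP-d!\,T_d$ has $L^2$ norm $O(\sum_{j>d}N_j(P))=\tO(L^{a_d-1})$. Hence $N_d(P')=\tO(L^{a_d-1})$. All the forms added or subtracted have tensors of norm $n^{O(1)}L^{\bar a}$, and $\sup|V'|\le n^{i+1}$. This gives the bound for $j<d$. \hfill$\square$

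\subsection{Building Approximately Gaussian Coordinates}

In this subsection $V$ is a fixed regular vector. Each definition is made \emph{up to} some bounded order: it concerns only polynomials and tensors whose degrees and orders are at most that bound.

For a centered polynomial $A$ put $c_m(A)=\E[A\,\wick{V^{\otimes m}}]$ and $\partial_A=\sum_{m\ge1}\ip{c_m(A)}{\nabla^m}/m!$. The Appell expansion of $F$ gives the integration by parts formula
\begin{equation}\label{eq:ibp}
\E[AF]=\E[\partial_AF].
\end{equation}
Call $A$ an \emph{$\eta$-atom} if it has degree at most $t$, $\|A\|\lesssim1$, and $\fl{\hat A_m}\lesssim\eta$ and $\fl{c_m(A)}\lesssim\eta$ for all $m$.

Consider a vector $\partial=(\partial_a)_a$ of operators $\partial_a=\sum_{m\ge1}\ip{c_{a,m}}{\nabla^m}/m!$ with constant symmetric coefficients. Call it \emph{bounded} if each map $T\mapsto(\ip{c_{a,m}}T)_a$ has operator norm $O(1)$. Then $\|\partial^{\otimes m}F\|\lesssim\|F\|$. Call it an \emph{$\eta$-derivation} if
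\[
\|\partial(FF')-F\,\partial F'-F'\,\partial F\|\lesssim\eta\|F\|\|F'\|.
\]
Summing squares extends this inequality to tensor products of tensor-valued polynomials.

If $A$ is an $\eta$-atom, then $\partial_A$ is a bounded $\eta$-derivation. Indeed, its defect in the product rule is $\sum_{a,b\ge1}\ip{c_{a+b}(A)}{\nabla^aF\otimes\nabla^bF'}/(a!\,b!)$, and Lemma~\ref{lem:calc}(ii) applies.

The next lemma uses formal series in $\lambda$ and $\theta$. The symbol $\approx$ means that the coefficients of each monomial in $\lambda$ of bounded degree agree up to $O(\eta\|F\|)$. When $\theta$ is present, we first replace each $\theta^{\otimes m}$ by an arbitrary symmetric tensor of norm at most $1$, and measure the error in $\|\cdot\|$. The constants do not depend on the lengths of the vectors $A$ and $\partial$.

\begin{lemma}\label{lem:rules}
Let $A=(A_i)$ be a vector of $\eta$-atoms with covariance $\Sigma_A$. Let $\partial$ be a bounded $\eta$-derivation, and put $\rho(\theta)=\E[e^{\theta\cdot\partial}A]$. Then
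\begin{align}
\E[e^{\lambda\cdot A}F]&\approx e^{\lambda^\top\Sigma_A\lambda/2}\,\E[e^{\lambda\cdot\partial_A}F],\label{eq:stein}\\
e^{\theta\cdot\partial}(e^{\lambda\cdot A}F)&\approx e^{\lambda\cdot\rho(\theta)}\,e^{\lambda\cdot A}\,e^{\theta\cdot\partial}F.\label{eq:shift}
\end{align}
The coefficient tensors of each $\rho_i$ have norm $O(1)$ and flattening norms $O(\eta)$.
\end{lemma}

\begin{proof}
The nonconstant Appell coefficients of $\partial_{A_i}A_j$ are sums of partial contractions of the coefficients of $A_j$ with tensors of norm $O(1)$. So they have norm $O(\eta)$, and $\|\partial_{A_i}A_j-(\Sigma_A)_{ij}\|\lesssim\eta$. By~\eqref{eq:ibp} and the approximate product rule, every monomial $M$ of bounded degree satisfies
\[
\E[A_iM(A)F]\approx\sum_j(\Sigma_A)_{ij}\E[(\nabla_jM)(A)F]+\E[M(A)\,\partial_{A_i}F].
\]
The right side of~\eqref{eq:stein} obeys this recursion exactly. Induction on the degree proves~\eqref{eq:stein}.

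Each Appell coefficient of $\partial^{\otimes m}A_i$ is a sum of $O(1)$ tensors. Each of these is obtained from a coefficient of $A_i$ by applying bounded operators to $m$ disjoint sets of legs. So all their flattening norms are $O(\eta)$. This proves the claim about $\rho$. It also shows that for $m\ge1$, the centered polynomial $Y_{i,m}=\partial^{\otimes m}A_i-\E\partial^{\otimes m}A_i$ has the following property. Contracting its $m$ legs with $m$ legs of any unit tensor yields a polynomial of norm $O(\eta)$.

By the approximate product rule, $e^{\theta\cdot\partial}$ is multiplicative up to an error $O(\eta)$. Apply it to a monomial in $A$ times $F$, and substitute
\[
e^{\theta\cdot\partial}A_i=A_i+\rho_i(\theta)+\sum_{m\ge1}\ip{Y_{i,m}}{\theta^{\otimes m}}/m!.
\]
In a term that contains some $Y_{i,m}$, contract the test tensor with that factor first. Lemma~\ref{lem:calc}(ii) then bounds the term by $O(\eta\|F\|)$. The remaining terms form the right side of~\eqref{eq:shift}.
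\end{proof}

Call a vector $W$ of polynomials in $V$ \emph{$\eta$-Gaussian} if there is a bounded $\eta$-derivation $\partial$ such that
\begin{equation}\label{eq:gauss}
\big|\E[H_m(W)F]-\E[\partial^{\otimes m}F]\big|\lesssim\eta\|F\|\qquad\text{for all }m\text{ and }F.
\end{equation}
The empty vector is $0$-Gaussian. The next lemma adds a batch of atoms to $W$. Its error does not depend on the length of $W$, which in our application far exceeds $1/\eta$.

\begin{lemma}\label{lem:extend}
For every $m_0$ there are $m_1$ and $b_0$, depending only on $m_0$ and $t$, with the following property. Let $W$ be $\eta$-Gaussian, and let $A$ be a vector of at most $M$ $\eta$-atoms, both up to order $m_1$. Suppose $A=A^\circ+\delta G^\circ$, where $0<\delta\le1/2$ and $G^\circ$ is standard Gaussian and independent of $(A^\circ,W)$. Suppose also that $\eta'=(M/\delta)^{b_0}\eta=o(1)$. Then there are a polynomial map $\Gamma$ of degree at most $t$ and a matrix $\Sigma'\succ0$ such that
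\[
(W,W'),\qquad W'=\Sigma'^{-1/2}(A-\Gamma(W)),
\]
is $\eta'$-Gaussian up to order $m_0$.
\end{lemma}

\begin{proof}
Let $\partial$ be the derivation of $W$, and write $\rho_i(\theta)=\sum_{m=1}^t\ip{\rho_{i,m}}{\theta^{\otimes m}}$ as in Lemma~\ref{lem:rules}. Define $\Gamma_i=\sum_m\ip{\rho_{i,m}}{H_m}$. Let $G$ be independent of $V$ and have the same length as $W$. In this proof $\nabla$ acts on $G$, while $\partial$ and $\partial_A$ act on $V$.

With respect to the regular vector $G$, the $\Gamma_i$ are $\eta$-atoms. They satisfy $\partial_\Gamma=\rho(\nabla)$ and $\E[e^{\theta\cdot\nabla}\Gamma]=\rho(\theta)$. Moreover $\nabla$ is a bounded exact derivation. So Lemma~\ref{lem:rules} applies to $(\Gamma,\nabla)$ as well as to $(A,\partial)$. Let $\Sigma_\Gamma$ be the covariance of $\Gamma(G)$, and put
\[
\Sigma'=\Sigma_A-\Sigma_\Gamma,\qquad \partial'=\partial_A-\rho(\partial).
\]

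Take a polynomial $\phi$ with $\E\phi(G)^2\le1$. Put $\psi=e^{-\lambda\cdot\Gamma}\phi$ and $F'=e^{\lambda\cdot\partial_A}F$. Their coefficients in $\lambda$ have norms $O(1)$ and $O(\|F\|)$ respectively. Then
\begin{align*}
\E\big[\phi(W)e^{\lambda\cdot(A-\Gamma(W))}F\big]
&\approx\E\big[e^{\nabla\cdot\partial}\big(\psi(G)\,e^{\lambda\cdot A}F\big)\big]\\
&\approx\E\big[e^{\lambda\cdot A}\,e^{\lambda\cdot\rho(\nabla)}e^{\nabla\cdot\partial}\big(\psi(G)F\big)\big]\\
&\approx e^{\lambda^\top\Sigma_A\lambda/2}\,\E\big[e^{\lambda\cdot\rho(\nabla)}e^{\nabla\cdot\partial}\big(\psi(G)F'\big)\big]\\
&\approx e^{\lambda^\top\Sigma'\lambda/2}\,\E\big[e^{\lambda\cdot\Gamma(G)}e^{\nabla\cdot\partial}\big(\psi(G)F'\big)\big]\\
&\approx e^{\lambda^\top\Sigma'\lambda/2}\,\E\big[e^{\nabla\cdot\partial}\big(\phi(G)\,e^{\lambda\cdot\partial'}F\big)\big].
\end{align*}
The first line is~\eqref{eq:gauss}, applied to the Hermite expansion of $\psi$. The second is~\eqref{eq:shift} for $A$, with test tensors $\E\nabla^m\psi$. The third is~\eqref{eq:stein} for $A$, after averaging over $G$. The fourth is~\eqref{eq:stein} for $\Gamma$, read from right to left, after averaging over $V$. The fifth is~\eqref{eq:shift} for $\Gamma$, with $-\lambda$ in place of $\lambda$ and test tensors $\E\partial^{\otimes m}F'$. All degrees involved are bounded in terms of $m_0$ and $t$, which determines $m_1$.

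Taking $\phi=F=1$ shows that the second moment matrix of $A-\Gamma(W)$ is within $O(M\eta)$ of $\Sigma'$. That matrix is at least $\delta^2\mathrm{Id}$, because of the independent summand $\delta G^\circ$. Hence $\Sigma'\succeq\delta^2\mathrm{Id}/2$. Now divide the displayed relation by $e^{\lambda^\top\Sigma'\lambda/2}$, substitute $\Sigma'^{-1/2}\lambda$ for $\lambda$, and take $\phi=\ip\Phi{H_m}$ for an arbitrary tensor $\Phi$. This gives~\eqref{eq:gauss} for $(W,W')$, with operators $(\partial,\Sigma'^{-1/2}\partial')$. The substitution and the sum over monomials in $\lambda$ cost a factor $(M/\delta)^{O(1)}$.

It remains to check the new operators. Each $\partial_{A_i}$ is an $\eta$-derivation. So is each $\rho_i(\partial)$. Indeed, by the approximate product rule for $\partial$, its defect is, up to $O(\eta\|F\|\|F'\|)$, a sum of $O(1)$ terms $\ip{\rho_{i,a+b}}{\partial^{\otimes a}F\otimes\partial^{\otimes b}F'}$ with $a,b\ge1$. These are small because $\fl{\rho_{i,a+b}}\lesssim\eta$. Thus $\Sigma'^{-1/2}\partial'$ is an $\eta'$-derivation.

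Finally, its order-$m$ coefficient map sends $T$ to $\E[\Sigma'^{-1/2}\partial'q_T]$. By the relation just proved, this is within $O(\eta'|T|)$ of $\E[W'q_T]$. The latter has norm $O(|T|)$, because $\E[W'W'^\top]\preceq2\,\mathrm{Id}$. So the new operators are bounded.
\end{proof}

\begin{lemma}\label{lem:sandwich}
For all $D_0$ and $\beta\in(0,1)$ there are $J_0$ and $\Lambda_0$ with the following property. Let $h$ have degree at most $D_0$, and let $\varphi:\R\to[-1,1]$ be nondecreasing. Then there are polynomials $\psi_-\le\varphi\circ h\le\psi_+$ of degree at most $J_0$, with $\E[\psi_+(G)-\psi_-(G)]\le\beta$ and $\E\psi_\pm(G)^2\le\Lambda_0$.
\end{lemma}

\begin{proof}
Up to a constant, $\varphi$ is a mixture of threshold functions with total weight at most $2$. By Fact~\ref{fact:fool}, for large $J_0$ every $W$ that matches $J_0$ Gaussian moments has $|\E\varphi(h(W))-\E\varphi(h(G))|\le\beta/2$.

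The supremum of $\E\varphi(h(W))$, as a function of the prescribed moments of $W$, is bounded and concave. The Gaussian moment vector is interior to its domain, since no nonzero nonnegative polynomial has Gaussian mean zero. A supporting affine function at that vector, evaluated on point masses, is a polynomial $\psi_+\ge\varphi\circ h$ with $\E\psi_+(G)\le\E\varphi(h(G))+\beta/2$. The construction of $\psi_-$ is symmetric. Both have Gaussian $L^1$ norm at most $2$, so hypercontractivity bounds their $L^2$ norms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}

\emph{Parameters.} Take $J_0\ge t^2$ from Lemma~\ref{lem:sandwich}, with $D_0=t^2$ and $\beta=\varepsilon/6$. Choose $J_1$ large enough for $t$ successive applications of Lemma~\ref{lem:extend} that end at order $2J_0$. Let $b_0\ge1$ be the largest exponent in these applications. Put $M_0=1$ and $\delta_0=L^{-u_1-2}$. For $0\le\ell<t$, put
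\[
\eta_\ell=(\delta_\ell/M_\ell)^{4b_0},\qquad M_{\ell+1}=M_\ell\,\eta_\ell^{-3\cdot2^t},\qquad \delta_{\ell+1}=\delta_\ell/(LM_{\ell+1})^3 .
\]
These are powers of $L$ whose exponents depend only on $t$ and $\varepsilon$. Choose $\gamma$ so small that $2M_t\le n^{1/10}$ for large $n$.

\emph{The guide's decomposition.} The guide keeps a growing tree of polynomials, called \emph{items}. The root is $f_0$. It has generation $0$ and nominal degree $t$. Each item $f$ has a \emph{remainder} $U$, initially equal to $f$. Items are fixed polynomials in $V$, and remainders change only through \emph{edits}. Their Appell coefficients below the top degree do change with $\nu$.

Suppose $V$ is currently regular. Consider an item of generation $\ell$ and nominal degree $d$, and write $\eta=\eta_\ell$. An edit replaces $U$ by $U-\eta g$ in one of three cases. Here $S$ and $S'$ denote unit tensors of positive order.
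\begin{enumerate}
\item[(a)] If $\ip{\hat U_d}{S\otimes S'}\ge\eta$, take $g=q_Sq_{S'}$. Add $q_S$ and $q_{S'}$ as children.
\item[(b)] If $\ip{\hat U_j}S\ge\eta$ for some $1\le j<d$, take $g=q_S$. Add $q_S$ as a child.
\item[(c)] If $\kappa(\hat U_d,S,S')\ge\sqrt\eta$, where the orders of $S$ and $S'$ sum to at most $J_1$, probe with $Z$ and $Z'$ centered at $S$ and $S'$. Take $g=q_z/C_2$, for a large constant $C_2$.
\end{enumerate}
The nominal degree of a child is the order of its tensor, which is smaller than that of its parent. So only generations $0,\dots,t-1$ occur. The guide edits until no edit is available.

In case (c) put $z_0=\kappa(\cdot,S,S')$. By Lemma~\ref{lem:calc}(iii), $|z_0|\lesssim1$. As long as $\tr\Sigma\le n$, the same lemma gives
\[
\E|z-z_0|^2=n^{-2/3}\big(|\kappa(\cdot,S,\cdot)|^2+|\kappa(\cdot,\cdot,S')|^2\big)+n^{-4/3}|\kappa|^2\lesssim n^{-1/3}.
\]
So $\E|z|^2\lesssim1$, and the revealed integer has expected entropy $O(\log n)$. The guide gives up if $\tr\Sigma>n$, which has probability $o(1)$ by the maximal inequality. The guide also gives up if $|z-z_0|>\eta$. Over $2M_t$ probes this has probability $O(M_tn^{-1/3}\eta_{t-1}^{-2})=o(1)$. After the conditioning, $g$ varies by at most $1/n$ on the support of $\nu$, and this remains true for the rest of the run.

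As long as $|\hat U_d|\le1$, every edit therefore has the following form, measured before any conditioning. For some $j$, the polynomial $g$ has degree $j$, and
\[
\|g\|\lesssim1,\qquad|\hat g_j|\le1,\qquad\ip{\hat U_j}{\hat g_j}\ge\eta .
\]
Such an edit lowers $N_j(U)^2$ by at least $\eta^2$ and leaves higher derivatives unchanged. In particular $|\hat U_d|$ never increases, so it stays at most $1$.

\emph{Termination.} For an item of generation $\ell$, put $w_t=1$, $w_{j-1}=w_j^2\eta^6$ and $\Phi=\sum_{j=1}^tw_jN_j(U)^2$. Suppose $\Phi\le1/\eta$. An edit of degree $j$ raises the terms with index below $j$ by a total of
\[
O\big(\sqrt{w_{j-1}\Phi}+w_{j-1}\big)=o(w_j\eta^2).
\]
So it lowers $\Phi$ by at least $w_1\eta^2/2$. Under splitting and conditioning, $\Phi$ is a martingale. Hence
\[
\Phi+\tfrac12w_1\eta^2\cdot(\text{number of edits of this item}),
\]
stopped when it exceeds $1/\eta$, is a nonnegative supermartingale that starts at $O(1)$. It exceeds $1/\eta$ with probability $O(\eta)$. Likewise $\|f\|^2$ is a martingale that starts at $O(1)$, so it exceeds $(LM_\ell)^2$ with probability $O((LM_\ell)^{-2})$. The guide gives up in either case.

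Until then, each item has at most $2/(w_1\eta^3)=2\eta^{3-3\cdot2^t}$ edits. By induction, generation $\ell$ has at most $M_\ell$ items and at most $M_{\ell+1}/2$ edits. A union bound shows that the guide gives up with probability $o(1)$. The number of probes is at most $2M_t\le n^{1/10}$.

\emph{Gaussian coordinates.} Consider the final $\nu$, at which $V$ is regular and no edit is available. For the analysis only, append to $V$ an independent standard Gaussian $G_f$ for each item $f$. Cumulants of order at least three that involve these coordinates vanish. For an item of generation $\ell$ with remainder $U$, put
\[
A_f=U-\E U+\delta_\ell G_f.
\]
Since (a) and (b) are unavailable, $\|A_f\|\lesssim1$, and its Appell coefficients have flattening norms at most $\eta_\ell$. Since (c) is also unavailable, parts (i) and (iv) of Lemma~\ref{lem:calc} give $\fl{c_m(A_f)}\lesssim\sqrt{\eta_\ell}$ for $m\le J_1$. So $A_f$ is a $\sqrt{\eta_\ell}$-atom.

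Apply Lemma~\ref{lem:extend} to the generations in the order $t-1,\dots,0$. Our parameters satisfy $(M_\ell/\delta_\ell)^{b_0}\sqrt{\eta_\ell}=\eta_\ell^{1/4}$ and $\eta_{\ell+1}^{1/4}\le\sqrt{\eta_\ell}$. So after generation $\ell$ we have an $\eta_\ell^{1/4}$-Gaussian vector. Call the final vector $W$. Its entries have degree at most $t^t$, and each $A_f$ is a polynomial of degree at most $t$ in $W$. Taking $F=1$ in~\eqref{eq:gauss} gives
\begin{equation}\label{eq:moments}
|\E\psi(W)-\E\psi(G)|\le o(1)\,\|\psi(G)\|_{L^2}\qquad\text{whenever }\deg\psi\le2J_0.
\end{equation}

\emph{Reassembling $f_0$.} Every item satisfies $f=U+\eta_\ell\sum g$, where the sum runs over its edits. Define $\tilde f$ recursively from this identity. Replace $U$ by $\E U+A_f$, each child $f'$ by $\tilde f'$, and each $g$ from case (c) by its mean.

Let $\Xi_\ell$ be the largest $L^{2^{\ell+1}}$ norm of $f-\tilde f$ in generation $\ell$, with $\Xi_t=0$. By Lemma~\ref{lem:calc}(ii), the children of such items have $L^{2^{\ell+2}}$ norm $O(LM_{\ell+1})$. When $\Xi_{\ell+1}\le1$, H\"older's inequality gives
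\[
\Xi_\ell\lesssim\delta_\ell+M_{\ell+1}\big(LM_{\ell+1}\Xi_{\ell+1}+1/n\big).
\]
By downward induction, $\Xi_\ell\lesssim\delta_\ell$. The polynomial $\tilde f_0$ has degree at most $t$ in the atoms. Hence $\tilde f_0=h(W)$ with $\deg h\le t^2$, and
\[
\|f_0-h(W)\|_{L^2}\lesssim L^{-u_1-2}.
\]

\emph{Approximating the auditor.} Suppose $s_0:=\sd(f_0)\ge L^{-u_1-1}$. Then $\sd h(W)=(1+o(1))s_0$. Apply~\eqref{eq:moments} to $h-\E h(G)$ and to its square. With hypercontractivity, this gives $\sd h(G)=(1+o(1))s_0$.

Put $\omega=s_0/\sqrt L$. By Markov's inequality, $\Prob(|f_0-h(W)|>\omega)=o(1)$. Apply Lemma~\ref{lem:sandwich} to the thresholds at $\theta\pm\omega$. Then \eqref{eq:moments} and Gaussian anti-concentration give
\[
\sup_\theta\Prob(|h(W)-\theta|\le\omega)\le2\beta+o(1).
\]
Writing $\varphi$ as a mixture of thresholds, we obtain $\E|\varphi(f_0)-\varphi(h(W))|\le4\beta+o(1)$.

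Let $\psi_\pm$ sandwich $\varphi\circ h$ as in Lemma~\ref{lem:sandwich}. By~\eqref{eq:moments},
\[
\E|\psi_+(W)-\varphi(h(W))|\le\E[\psi_+(W)-\psi_-(W)]\le\beta+o(1),\qquad \E\psi_+(W)^2\le\Lambda_0+o(1).
\]
Finally, average $\psi_+(W)$ over the auxiliary Gaussians $G_f$. The result is a polynomial in $V$ of degree at most $D=J_0t^t$. By Jensen's inequality it satisfies~\eqref{eq:approx} with $\Lambda=\Lambda_0+1$, since $5\beta+o(1)\le\varepsilon$. \hfill$\square$

\end{document}
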